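\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xdom}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\SD}{SD_{n\times n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Stability and Ergodicity of the Rank-one MH-CMA Sampler without a Probability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that the rank-one Metropolis-Hastings Covariance Matrix Adaptation sampler (MH-CMA), run with learning rates of order $1/t$ and with no bound or regularisation on its covariance matrix, is almost surely stable, is ergodic, and satisfies a strong law of large numbers. Its ergodicity was previously known only for geometrically decreasing learning rates, and under the assumption that samples and parameters are bounded in probability. The conditions used here bear on the target alone. They hold for every log-concave density, and for multimodal and curved targets such as Gaussian mixtures and twisted Gaussians. For the version without cumulation, on log-concave targets, the proposal converges to the Gaussian of maximal entropy among those with the prescribed acceptance rate, and a central limit theorem holds. The order $1/t$ is critical: for each $\kappa<1$, learning rates of order $t^{-\kappa}$ let the sampler escape to infinity on some target satisfying the same conditions.
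\end{abstract}

\section{Introduction}

An adaptive Markov Chain Monte Carlo (MCMC) algorithm generates samples $(X_t)_t$ for a target distribution $\pi$ while tuning its own transition kernel. For a random walk Metropolis algorithm on $\R^n$, the tuned parameter is the covariance matrix $\Sigma_t$ of a Gaussian proposal \citep{haario2001}. Building on \citet{roberts2007}, \citet{chotard2026} showed that, under continuity assumptions, ergodicity follows from two conditions:
\begin{enumerate}[label=(B\arabic*)]
\item \label{B1} the laws of $(X_t,\Sigma_t)$, $t\geq 0$, form a tight family;
\item \label{B2} the distance between $\Sigma_t$ and $\Sigma_{t+1}$ tends to $0$ in probability.
\end{enumerate}
The same paper introduces the rank-one MH-CMA, a sampler which borrows from the optimiser CMA-ES \citep{hansen2001}. Its scale is driven by the acceptance rate, and its shape by an evolution path which cumulates the accepted steps. Proposition~5 of that paper gives its ergodicity, assuming \ref{B1} and a similar bound on the evolution path, for learning rates which decrease geometrically with the number of accepted samples. Two questions are thus left open: whether \ref{B1} actually holds, and whether the algorithm remains valid with non-summable learning rates, which it needs in order to forget its initial covariance matrix. A close relative without evolution path, Metropolis Gaussian Adaptation, was proposed by \citet{muller2010} from a maximum entropy principle, and we know of no proof of its ergodicity.

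The stability of unconstrained adaptation is understood in few cases. \citet{saksman2010} treat the Adaptive Metropolis algorithm, with an imposed lower bound on $\Sigma_t$, for targets with super-exponential tails and regular contours. \citet{vihola2011a} removes this lower bound in dimension one, or when the proposal has a fixed component. \citet{vihola2011b} lets the scale evolve freely, the shape being fixed or confined to a compact set. \citet{andrieu2015} obtain recurrence from joint drift conditions, and the convergence results of \citet{vihola2012} for the robust adaptive Metropolis algorithm assume stability. These works rely on drift functions for the kernels.

This paper answers both questions for the rank-one MH-CMA, in every dimension. First, theorem~\ref{th:erg} gives stability, ergodicity and a strong law of large numbers for learning rates $c/t$, with arbitrary constants $c$ and from any initial condition. The target has to satisfy a growth condition, a one-sided regularity condition and a weighted Poincar\'e inequality. It may be discontinuous or multimodal, and its Metropolis kernels need not be geometrically ergodic. Secondly, theorem~\ref{th:limit} identifies what is learned in the absence of cumulation: on a log-concave target, $\Sigma_t$ converges to the unique solution of the maximum entropy problem. Thirdly, theorem~\ref{th:counter} shows that, among the rates $t^{-\kappa}$ with $0<\kappa\leq1$, only $\kappa=1$ is valid for the whole class of targets.

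The proof rests on two facts which hold for every bounded density. The accepted steps of a Gaussian Metropolis chain satisfy a joint sub-Gaussian bound (lemma~\ref{lem:subg}), which prevents the normalisation of the determinant from crushing a narrow direction of the proposal. And the adaptation can increase $-\log \pi(X_t)$ by no more than the sum of the learning rates, up to logarithmic factors (proposition~\ref{pr:growth}). As in \citet{saksman2010}, slowly growing bounds on the parameter then suffice to average over the samples.

Note that targets with polynomial tails are not covered, and that the dependence of the constants on $n$ is not tracked. With cumulation, $\Sigma_t$ is shown to settle in a deterministic compact set, but not to converge.

Section~\ref{sec:setting} defines the algorithm. Section~\ref{sec:main} states the conditions and proves ergodicity. Section~\ref{sec:appli} verifies the conditions on examples, identifies the limit, and constructs the counterexample. An elementary lemma on sequences is left to the appendix.

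\section{Setting and Notations}\label{sec:setting}

\subsection{Notations}

The space of positive definite symmetric matrices is $\SD$, and $\lambda_1\leq\dots\leq\lambda_n$ are the eigenvalues of the matrix $\Sigma\in\SD$ under consideration. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm or the total variation, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the scalar product and norm of $L^2(\pi)$. The vector $Z$ is standard Gaussian, with density $\varphi$ and coordinates $Z^{(i)}$. For a smooth function $\Phi$ on $\SD$, the symmetric matrix $\Phi'(\Sigma)$ is the gradient at $D=0$ of
\begin{equation}\label{eq:chart}
D\mapsto\Phi\big(\Sigma^{1/2}(\Id+D)\Sigma^{1/2}\big).
\end{equation}

The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $n$, on the constants of the algorithm, and on the constants $K,m$ of section~\ref{sec:cond}. The notation $\poly(H)$ stands for such a constant times $H^d$, where $d$ depends only on $n$ and $m$. In $O_\omega(\cdot)$ the constant may be any almost surely finite random variable.

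\subsection{Setting}

The target $\pi$ has a bounded density $g$ on $\R^n$. On $\xdom:=\{g>0\}$, let
\[
V(x):=1+\log\frac{\sup g}{g(x)},\qquad \alpha(x,y):=\min\Big(1,\frac{g(y)}{g(x)}\Big).
\]
The Metropolis kernel $P=P_\Sigma$ proposes $Y=x+\Sigma^{1/2}Z$ from $x$, and accepts it with probability $\alpha(x,Y)$. Its acceptance probability at $x$ is $a(x):=\E\,\alpha(x,Y)$, and its acceptance rate is $A(\Sigma):=\pi(a)$.

The rank-one MH-CMA has a target acceptance rate $p_*\in(0,1)$ and a cumulation parameter $c_c\in(0,1]$, and we set $\rho:=1-c_c$. Its learning rates are here $\beta\gamma_t$ and $c_1\gamma_t$, where
\[
\gamma_t:=(t+t_*)^{-\kappa},\qquad 0<\kappa\leq1 .
\]
The constants $\beta,c_1>0$ are arbitrary, and $t_*\geq1$ is such that $c_1\gamma_0<1$. An initial condition is any $(X_0,\sigma_0,C_0,p_0)\in\xdom\times(0,\infty)\times\SD\times\R^n$. At time $t$, with $\Sigma_t:=\sigma_t^2C_t$, the candidate $Y_t=X_t+\Sigma_t^{1/2}Z_t$ is accepted with probability $\alpha(X_t,Y_t)$, and $I_t$ is the indicator of acceptance. In both cases
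\[
\sigma_{t+1}=\sigma_t\exp\Big(\beta\gamma_t\frac{\alpha(X_t,Y_t)-p_*}{1-p_*}\Big).
\]
If $I_t=0$ nothing else changes. If $I_t=1$, then $X_{t+1}=Y_t$ and
\begin{gather*}
p_{t+1}=\rho p_t+\sqrt{1-\rho^2}\,\frac{X_{t+1}-X_t}{\sigma_t},\\
\tilde C_t=(1-c_1\gamma_t)C_t+c_1\gamma_tp_{t+1}p_{t+1}^T,\qquad
C_{t+1}=\Big(\frac{\det C_0}{\det\tilde C_t}\Big)^{1/n}\tilde C_t .
\end{gather*}
Apart from the learning rates, these are the updates of \citet[Section~4.2]{chotard2026}. They commute in law with affine changes of coordinates. Setting $b:=2\beta/(1-p_*)$, $w:=C_t^{-1/2}p_{t+1}$ and $c':=I_tc_1\gamma_t/(1-c_1\gamma_t)$, they give
\begin{equation}\label{eq:update}
\Sigma_t^{-1/2}\Sigma_{t+1}\Sigma_t^{-1/2}=e^{b\gamma_t(\alpha(X_t,Y_t)-p_*)}\,\frac{\Id+c'ww^T}{(1+c'|w|^2)^{1/n}} .
\end{equation}
The history before $Z_t$ is drawn is denoted $\F_t$. The algorithm is \textit{ergodic} if, for every initial condition, the law of $X_t$ converges to $\pi$ in total variation.

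\section{Main Results}\label{sec:main}

\subsection{Conditions}\label{sec:cond}

The conditions on the target involve constants $K\geq1$, $m\geq1$ and $\chi\in[0,K]$.
\begin{enumerate}[label=(D\arabic*)]
\item \label{D1} Growth: $|x|\leq KV(x)^m$ for all $x\in\xdom$.
\item \label{D2} Regularity: for all $x\in\xdom$, $|v|\leq1$ and $s\geq0$,
\[
g\big(x+s(v-\chi x)\big)\geq\big(1-sKV(x)^m\big)\,g(x).
\]
\item \label{D3} Weighted Poincar\'e inequality: $\Var_\pi f\leq K\int V^m|\nabla f|^2d\pi$ for all smooth bounded $f$ with bounded gradient.
\end{enumerate}
With $\chi=0$, condition~\ref{D2} asks that $|\nabla V|$ be bounded by a polynomial in $V$. With $\chi>0$ it only constrains moves towards a fixed ball, so that $g$ may drop arbitrarily fast outwards.

We record three consequences. By \ref{D1}, $\int_\xdom e^{-V/2}dx\lesssim1$, and by \ref{D2}, $g\geq\sup g/(2e)$ on some ball of radius $2^{-m-1}/K$. Hence
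\begin{equation}\label{eq:mom}
1\lesssim\sup g\lesssim1,\qquad\pi(e^{V/2})\lesssim1 .
\end{equation}
A candidate is accepted when $V(Y)-V(x)$ is below an independent standard exponential variable. Applying \ref{D1} to $Y$, and looking at its coordinate of variance $\lambda_n$, gives
\begin{equation}\label{eq:large}
a(x)\lesssim V(x)^m\lambda_n^{-1/2},\qquad A(\Sigma)\lesssim\lambda_n^{-1/2}.
\end{equation}
Finally, let $B_s(x)$ be the ball with centre $(1-s\chi)x$ and radius $s$. If $s\leq\lambda_1^{1/2}/(2K^2V(x)^m)$, it lies within distance $\lambda_1^{1/2}$ of $x$, so that
\begin{equation}\label{eq:ball}
\text{on }B_s(x),\quad\alpha(x,\cdot)\geq1-sKV(x)^m\ \text{ and $Y$ has density }\gtrsim\lambda_n^{-n/2}.
\end{equation}

\subsection{Results on the Non-adaptive Chain}

In this subsection $\Sigma$ is fixed, and $(X_k,Z_k,I_k)$ refer to the chain with kernel $P_\Sigma$. Given a horizon $L\geq1$, let $\zeta_1,\dots,\zeta_N$ be the accepted vectors among $Z_0,\dots,Z_{L-1}$, in order. With $0^0=1$, let
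\[
W:=\sum_{i,j\leq N}\rho^{|i-j|}\zeta_i\zeta_j^T,\qquad\bar W(x):=\frac{\E_xW}{L},\qquad\bar a(x):=\frac{\E_xN}{L},
\]
and $H:=V(x)+\log L$. The matrix $(\rho^{|i-j|})$ is positive semi-definite with norm at most $2/c_c$, so $\bar W\succeq0$ and $\|\bar W\|\lesssim1$.

For $v\in\R^n$ let $\tilde P_vf(x):=\E[\alpha(x,Y)e^{v\cdot Z-|v|^2/2}f(Y)]$. Thus $P=R+\tilde P_0$, where $R$ is the multiplication by $1-a$. Let $\hat f_u$ be the unitary Fourier transform of $f\ind_{\{g>u\}}$. As $\min(g(x),g(y))=\int_0^\infty\ind_{g(x)>u}\ind_{g(y)>u}\,du$, Plancherel's formula gives
\begin{equation}\label{eq:fourier}
\langle h,\tilde P_vf\rangle=\int_0^\infty\!\!\int\overline{\hat h_u(\xi)}\,\hat f_u(\xi)\,e^{i\xi\cdot\Sigma^{1/2}v-\xi^T\Sigma\xi/2}\,d\xi\,du .
\end{equation}
For $v=0$ this is the known positivity of $\tilde P_0$, and hence of $P$ \citep{baxendale2005}. Since $v$ only enters through a phase, we also have
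\begin{equation}\label{eq:phase}
2|\langle h,\tilde P_vf\rangle|\leq\langle h,\tilde P_0h\rangle+\langle f,\tilde P_0f\rangle .
\end{equation}
Taking $f=h=1$ shows that, for a probability $\mu$ which has a density and does not depend on $\Sigma$,
\begin{equation}\label{eq:laplace}
A(\Sigma)=\int e^{-\xi^T\Sigma\xi/2}\mu(d\xi),\qquad\text{so that}\quad\Delta(\Sigma):=-2\tr A'(\Sigma)>0 .
\end{equation}
Differentiating the proposal density instead gives $2A'(\Sigma)=\E_\pi[I_0(Z_0Z_0^T-\Id)]$.

The first lemma shows that the Metropolis selection cannot lengthen the evolution path, whether or not the chain has mixed.

\begin{lemma}\label{lem:subg}
For any bounded density $g$, any $\Sigma\in\SD$ and any $x\in\xdom$:
\begin{enumerate}[label=(\roman*)]
\item $\E_x|\zeta_1+\dots+\zeta_N|^2\lesssim LH$, and $\E_xV(X_k)^r\lesssim H^r$ for $k\leq L$ and each fixed $r\geq1$;
\item $\tr\bar W(x)\leq n\bar a(x)+O(HL^{-1/2})$;
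\item $\tr\pi(\bar W)\leq nA(\Sigma)-\Delta(\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a linear change of coordinates, take $\Sigma=\Id$. We claim that for all $v_1,\dots,v_L\in\R^n$,
\begin{equation}\label{eq:master}
\E_x\exp\bigg(\sum_{j\leq N}\Big(v_j\cdot\zeta_j-\frac{|v_j|^2}2\Big)+\frac{V(X_L)-V(x)}2-\frac{|X_L-x|}L\bigg)\lesssim L^{n+2}.
\end{equation}
Define an operator $\mathcal T$ on $L^2(\pi)^L$ by $(\mathcal TF)_j=RF_j+\tilde P_{v_{j+1}}F_{j+1}$, the last term being omitted for $j=L$. By \eqref{eq:phase},
\[
2|\langle G,\mathcal TF\rangle|\leq\sum_j\big(\langle G_j,PG_j\rangle+\langle F_j,PF_j\rangle\big)\leq\|G\|_2^2+\|F\|_2^2,
\]
so $\mathcal T$ is a contraction. Take every $F_j$ equal to $y\mapsto e^{-|y-x|/L}\sqrt{g(x)/g(y)}$, so that $\|F\|_2^2\lesssim g(x)L^{n+1}$. The paths whose first acceptance is the $k$-th proposal contribute to \eqref{eq:master} at most
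\[
\int\alpha(x,y)\varphi(y-x-v_1)(\mathcal T^{L-k}F)_1(y)\,dy\leq g(x)^{-1/2}\|F\|_2,
\]
by the Cauchy-Schwarz inequality and $\alpha(x,y)^2\leq g(y)/g(x)$. The paths without acceptance contribute at most $1$. Summing over $k$ proves \eqref{eq:master}.

Take all $v_j=0$. As $\E_xe^{|X_L-x|/L}\leq\E e^{|Z|}$, the Cauchy-Schwarz inequality gives $\E_xe^{(V(X_L)-V(x))/4}\lesssim L^{n+2}$. This holds for every horizon, and implies the moment bounds on $V(X_k)$.

Next, following a device of \citet{hsu2012}, average \eqref{eq:master} over a centred Gaussian $(v_j)_j$ with covariance $s\Gamma\otimes\Id$, where $s>0$ and $\Gamma$ is an $L\times L$ correlation matrix. Let $\Gamma_N$ be its upper left $N\times N$ block. For a given path, the mean of $\exp\sum_{j\leq N}(v_j\cdot\zeta_j-|v_j|^2/2)$ is
\[
\det(\Id+s\Gamma_N)^{-n/2}\exp\Big(\frac s2\sum_{i,j\leq N}\big[\Gamma_N(\Id+s\Gamma_N)^{-1}\big]_{ij}\,\zeta_i\cdot\zeta_j\Big),
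\]
and the determinant is at most $e^{sN}$. Jensen's inequality and $V(X_L)\geq1$ then yield
\[
\E_x\sum_{i,j\leq N}\Gamma_{ij}\,\zeta_i\cdot\zeta_j\leq(1+s\|\Gamma\|)\big(n\E_xN+O(H/s)\big).
\]
The choice $\Gamma_{ij}=1$, $s=1/L$ completes (i), and the choice $\Gamma_{ij}=\rho^{|i-j|}$, $s=L^{-1/2}$ gives (ii).

In stationarity, the diagonal terms of $\tr W$ have total mean $L(nA-\Delta)$. Let $d_i(x):=\E[\alpha(x,Y)Z^{(i)}]$. By reversibility $\E_\pi[I_0Z_0^{(i)}f(X_1)]=-\langle d_i,f\rangle$, so the term which pairs the iterations $k<l$ has mean
\[
\E_\pi\big[I_kI_l\,\rho^{1+I_{k+1}+\dots+I_{l-1}}Z_k\cdot Z_l\big]=-\rho\sum_i\langle d_i,(R+\rho\tilde P_0)^{l-k-1}d_i\rangle .
\]
This is non-positive because $R+\rho\tilde P_0$ is a positive operator, which proves (iii).
\end{proof}

Conversely, there is almost no selection in a direction where the proposal is narrow. This can fail at a given point, for instance near the boundary of $\xdom$, but it holds on average along the path. The argument resembles the bound of \citet{tanaka1979} on the boundary term of a reflected diffusion.

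\begin{lemma}\label{lem:flat}
Suppose that \ref{D1} and \ref{D2} hold. Let $M:=\Sigma^{-1}/\tr\Sigma^{-1}$ and $\varepsilon:=\lambda_1^{1/4}+L^{-1/4}$. Then
\begin{enumerate}[label=(\roman*)]
\item $|\tr(M\bar W(x))-\bar a(x)|\leq\poly(H)\,\varepsilon$ and $1-\bar a(x)\leq\poly(H\lambda_n/\lambda_1)\,\varepsilon$;
\item $|\pi(\bar W)_{ii}-A(\Sigma)|\lesssim\lambda_i^{1/4}$ in an eigenbasis of $\Sigma$, and $1-A(\Sigma)\lesssim\lambda_n^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in an orthonormal eigenbasis of $\Sigma$, and write $\tilde x:=\Sigma^{-1/2}x$. Fix $x$, let $\alpha:=\alpha(x,\cdot)$, and let $G:=\sup_{u\geq V(x)}Ku^me^{V(x)-u}\lesssim V(x)^m$. Treating separately $g(y)\geq g(x)$ and $g(y)<g(x)$, condition~\ref{D2} gives $\alpha(y+s(v-\chi y))\geq\alpha(y)-sG$ for all $y$. Letting $s\to0$, the distribution $\nu:=G-\chi\,y\cdot\nabla\alpha$ is a non-negative measure which dominates $|\partial_v\alpha|$ for every unit vector $v$. Let $h(x)$ be the integral of the density of $Y$ against $\nu$. Integrating by parts,
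\[
h(x)=G-\chi\E\big[\alpha(Y)(\tilde x\cdot Z+|Z|^2-n)\big]\leq G+\chi n-\frac\chi2\big(\E_x|\tilde X_1|^2-|\tilde x|^2\big).
\]
The last term telescopes in $\bar h:=L^{-1}\sum_{k<L}\E h(X_k)$. Moreover $|\tilde x|^2-|\tilde X_L|^2\leq2|\tilde x||\zeta_1+\dots+\zeta_N|$ and $\lambda_1^{1/2}|\tilde x|\leq|x|$. So lemma~\ref{lem:subg}(i), \ref{D1} and \eqref{eq:mom} give
\begin{equation}\label{eq:h}
\lambda_1^{1/2}\bar h\leq\poly(H)\,\varepsilon^2\ \text{ if }X_0=x,\qquad\bar h\lesssim1\ \text{ if }X_0\sim\pi .
\end{equation}

Let $\E_i$ denote integration over $Z^{(i)}$ only. Gaussian integration by parts and the one-dimensional Gaussian $L^1$ Poincar\'e inequality, applied to mollifications of $\alpha$, give
\begin{equation}\label{eq:poinc}
|d_i(x)|\leq\lambda_i^{1/2}h(x),\qquad\E|\alpha(Y)-\E_i\alpha(Y)|\lesssim\lambda_i^{1/2}h(x).
\end{equation}
As $|d_i|\leq a^{1/2}$ and $0\leq\alpha\leq1$, it follows that
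\[
|d_i|\leq a^{1/4}(\lambda_i^{1/2}h)^{1/2},\qquad\big|\E[\alpha(Y)((Z^{(i)})^2-1)]\big|\lesssim(\lambda_i^{1/2}h)^{1/2}.
\]
Let $N_k:=I_0+\dots+I_{k-1}$ and $y_k:=\sum_{j\leq N_k}\rho^{N_k+1-j}\zeta_j$. Then
\[
\E(W_{ii}-N)=\sum_{k<L}\E\big[I_k((Z_k^{(i)})^2-1)\big]+2\sum_{k<L}\E\big[d_i(X_k)y_k^{(i)}\big].
\]
By Young's convolution inequality, $\sum_k\E[a(X_k)|y_k|^4]=\E\sum_kI_k|y_k|^4\lesssim\E\sum_j|\zeta_j|^4\lesssim L$. H\"older's inequality now gives $|\E(W_{ii}-N)|\lesssim L(\lambda_i^{1/2}\bar h)^{1/2}$. With \eqref{eq:h} and $M_{ii}\lambda_i^{1/4}\leq\lambda_1^{1/4}$, this proves the first claims of (i) and (ii).

Take $s=\lambda_1^{1/2}/(2K^2V(x)^m)$ in \eqref{eq:ball}. Then $\alpha(Y)\geq1-\lambda_1^{1/2}$ with a probability $q(x)\gtrsim(\lambda_1/\lambda_n)^{n/2}V(x)^{-mn}$, and by \eqref{eq:poinc}
\[
q(x)\big(1-\lambda_1^{1/2}-a(x)\big)\leq\E|\alpha(Y)-a(x)|\leq\sum_i\E|\alpha(Y)-\E_i\alpha(Y)|\lesssim\lambda_n^{1/2}h(x).
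\]
As $1-a\leq(1-a)^{1/2}$, we get $1-a\lesssim\lambda_1^{1/4}+(\lambda_n^{1/2}h/q)^{1/2}$. Averaging along the chain, and using the Cauchy-Schwarz inequality, lemma~\ref{lem:subg}(i) and \eqref{eq:h}, completes (i).

Finally, let $z\in\R^n$ with $s:=|z|<1/K$. By \ref{D2}, both $g((1-s\chi)x)$ and $g((1-s\chi)x+z)$ are at least $(1-sKV(x)^m)g(x)$. Integrating in $x$ gives $\int\min(g(y),g(y+z))dy\geq1-O(|z|)$, a bound which is trivial for larger $z$. Its mean over $z=\Sigma^{1/2}Z$ completes (ii).
\end{proof}

The last lemma of this subsection bounds the mixing time, through a weak Poincar\'e inequality \citep[see][]{andrieu2022}.

\begin{lemma}\label{lem:mix}
Suppose that \ref{D1} to \ref{D3} hold. For $\Lambda\geq1$ there is an integer $k_\Lambda\leq\poly(\Lambda)$ such that, whenever $\max(V(x),\lambda_n,1/\lambda_1)\leq\Lambda$,
\begin{gather*}
\|P^k(x,\cdot)-\pi\|\lesssim e^{-\Lambda}\quad\text{for all }k\geq k_\Lambda,\\
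\|\bar W(x)-\pi(\bar W)\|+|\bar a(x)-A(\Sigma)|\lesssim(k_\Lambda/L)^{1/2}+e^{-\Lambda}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $r:=16\Lambda$ and $s:=\Lambda^{-1/2}/(2K^2r^m)$, and fix a smooth probability density $\psi$ supported in the unit ball. For $|f|\leq1$, the function $\bar f(y):=\int f((1-s\chi)y+sv)\psi(v)dv$ is smooth, and
\[
|\bar f(y)-f(y)|^2+s^2|\nabla\bar f(y)|^2\lesssim s^{-n}\int_{B_s(y)}|f(z)-f(y)|^2dz .
\]
The right-hand side is always $O(1)$. If $V(y)\leq r$, then by \eqref{eq:ball} it is at most $\poly(\Lambda)\int P(y,dz)|f(z)-f(y)|^2$. Applying \ref{D3} to $\bar f$, and \eqref{eq:mom} on $\{V>r\}$, we obtain
\[
\Var_\pi f\leq\poly(\Lambda)\langle f,(1-P)f\rangle+O(e^{-4\Lambda}).
\]
As $P$ is positive, $\langle f,(1-P)f\rangle\leq\Var_\pi f-\Var_\pi Pf$. By iteration, $\Var_\pi P^kf\lesssim e^{-4\Lambda}$ for $k\geq\poly(\Lambda)$.

By \eqref{eq:ball}, $a(x)\geq1/\poly(\Lambda)$, so the chain moves within $\poly(\Lambda)$ steps with probability at least $1-e^{-\Lambda}$. Whatever the time of this move, the density with respect to $\pi$ of the new point has squared $L^2(\pi)$ norm at most $\lambda_1^{-n/2}a(x)^{-2}g(x)^{-1}\leq\poly(\Lambda)e^{\Lambda}$. The Cauchy-Schwarz inequality gives the first claim.

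Shifting the window of $L$ iterations by $k\leq L$ steps removes at most $k$ vectors $\zeta_j$ and adds at most $k$. As the matrix $(\rho^{|i-j|})$ has bounded norm, the Cauchy-Schwarz inequality gives $\|P^k\bar W(x)-\bar W(x)\|\lesssim(k/L)^{1/2}$. The same holds for $\bar a$. Both functions are bounded, so the second claim follows from the first.
\end{proof}

\subsection{Growth of the Samples}

We return to the adaptive algorithm. After an acceptance, in the notation of \eqref{eq:update},
\[
|C_{t+1}^{-1/2}p_{t+1}|^2=|w|^2(1+c'|w|^2)^{1/n-1}\leq|w|^2,\qquad|w|\leq\rho|C_t^{-1/2}p_t|+|Z_t| .
\]
So neither $|C_t^{-1/2}p_t|$ nor $|w|$ exceeds the larger of the initial value and of $\max_kI_k|Z_k|/c_c$, the maximum being over the iterations performed. In particular the events
\[
\G_s:=\{|C_s^{-1/2}p_s|\leq\log s\},\qquad\mathcal H_s:=\{|Z_t|\leq\tfrac12\log s\text{ for }s\leq t\leq2s\}
\]
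hold almost surely for all large $s$. Let $s$ be large and $\ell:=\log s$. On $\G_s$, for $s\leq t\leq s+s^\kappa/\ell^5$, and as long as the accepted vectors $Z_k$ with $k\geq s$ have norm at most $2\ell$, equation~\eqref{eq:update} gives
\begin{equation}\label{eq:slow}
\|\Sigma_s^{-1/2}(\Sigma_{t+1}-\Sigma_t)\Sigma_s^{-1/2}\|\lesssim\gamma_s\ell^2 .
\end{equation}
This window is too long for a coupling with a non-adaptive chain. We use instead that the powers of the kernel depend holomorphically on the parameter, with a bound independent of the power, in the spirit of the perturbation theory of sectorial forms \citep{kato1966}.

\begin{proposition}\label{pr:growth}
Let $g$ be any bounded density and $0<\kappa\leq1$. Almost surely, for all large $s$,
\begin{equation}\label{eq:window}
V(X_t)\leq V(X_s)+\log^2s\qquad\text{for }s\leq t\leq s+s^\kappa/\log^5s .
\end{equation}
Consequently $V(X_t)=O_\omega(H_t)$, where $H_t:=t^{1-\kappa}\log^8t$.
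\end{proposition}

\begin{proof}
Condition on $\F_s$, suppose that $\G_s$ holds, and set $x:=X_s$ and $L:=\lfloor s^\kappa/\ell^5\rfloor$. Use coordinates in which $\Sigma_s=\Id$, and write $\Sigma_t^{-1}=\Id+\Theta_t$. During the window, modify the algorithm by rejecting every candidate with $|Y_t-X_t|>\ell$. By induction \eqref{eq:slow} applies to the modified algorithm, so that $\|\Theta_{t+1}-\Theta_t\|\lesssim\gamma_s\ell^2$ and $\|\Theta_t\|\lesssim\ell^{-3}$. On $\mathcal H_s$ the modification has no effect. The modified algorithm draws $X_{t+1}$ from the kernel $T_{\Theta_t}$, where
\begin{gather*}
T_\Theta f(y):=f(y)+\int_{|z|\leq\ell}\alpha(y,y+z)\,q_\Theta(z)\,\big(f(y+z)-f(y)\big)\,dz,\\
q_\Theta(z):=\det(\Id+\Theta)^{1/2}e^{-z^T\Theta z/2}\varphi(z).
\end{gather*}

Now let $\Theta$ be a complex symmetric matrix with entries of modulus at most $c/\ell^2$. For a small $c$ depending on $n$, $|q_\Theta-\varphi|\leq\varphi$ on $\{|z|\leq\ell\}$. For complex $f$ with $\|f\|_2=1$, we have $\langle f,T_\Theta f\rangle=1-\mathcal E_\Theta$, where
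\[
\mathcal E_\Theta:=\frac12\iint_{|z|\leq\ell}\min(g(y),g(y+z))\,q_\Theta(z)\,|f(y+z)-f(y)|^2\,dy\,dz .
\]
Here $|\mathcal E_\Theta-\mathcal E_0|\leq\mathcal E_0$, and $\mathcal E_0\leq\langle f,(1-P_\Id)f\rangle\leq1$ by positivity. Hence $|\langle f,T_\Theta f\rangle|\leq1$. By Berger's power inequality \citep{pearcy1966}, all powers of an operator with numerical radius at most $1$ have norm at most $2$.

For bounded $f$, let $f_k^*(y)$ be the mean of $|T_\Theta^kf(y)|$ over the torus $\{|\Theta_{ij}|=c/\ell^2,\ i\leq j\}$. Then $f_k^*$ is bounded and $\|f_k^*\|_2\leq2\|f\|_2$. As $T_\Theta^kf(y)$ is holomorphic in $\Theta$, Cauchy's formula gives, for $\Theta,\Theta'$ in the polydisc of half the radius,
\begin{equation}\label{eq:cauchy}
|T_\Theta^kf|\lesssim f_k^*,\qquad|T_\Theta^kf-T_{\Theta'}^kf|\lesssim\ell^2\|\Theta-\Theta'\|\,f_k^* .
\end{equation}

Let $B$ be the event that the first move of the window is from $X_{i-1}$ to $X_i$. For $t\geq i$, let $J_t$ be the supremum of $|\E[\ind_Bf(X_t)]|$ over bounded $f$ with $\|f\|_2\leq1$. As in lemma~\ref{lem:subg}, $J_i\lesssim g(x)^{-1/2}$. Telescoping gives
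\[
\E[\ind_Bf(X_t)]=\E\big[\ind_BT_{\Theta_i}^{t-i}f(X_i)\big]+\sum_{i<j<t}\E\big[\ind_B\big(T_{\Theta_j}^{t-j}-T_{\Theta_{j-1}}^{t-j}\big)f(X_j)\big],
\]
so that $J_t\lesssim J_i+\gamma_s\ell^4\sum_{i<j<t}J_j$ by \eqref{eq:cauchy}. Since $\gamma_s\ell^4L\leq1$, Gr\"onwall's lemma yields $J_t\lesssim g(x)^{-1/2}$.

Take for $f$ the indicator of $\{y:|y-x|\leq L\ell,\ V(y)>V(x)+\ell^2\}$, for which $\|f\|_2^2\lesssim g(x)e^{-\ell^2}(L\ell)^n$. Summing over $i$ and $t$, the modified algorithm violates \eqref{eq:window} with probability $O(s^{n+2}e^{-\ell^2/2})$. This is summable in $s$, so \eqref{eq:window} follows from the Borel-Cantelli lemma. Finally, $[2^i,2^{i+1}]$ is covered by $O(2^{i(1-\kappa)}i^5)$ windows, each of which adds $O(i^2)$ to $V$.
\end{proof}

\subsection{Containment}

For the rest of section~\ref{sec:main}, conditions \ref{D1} to \ref{D3} hold and $31/32<\kappa\leq1$. Cut time into blocks by $t_0:=2$, $L_j:=\lceil t_j^{1/4}\rceil$ and $t_{j+1}:=t_j+L_j$, and let $\eta_j:=\gamma_{t_j}L_j$. Then
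\[
\sum_j\eta_j=\infty,\qquad\sum_{t_j\leq t}\eta_j\lesssim H_t,\qquad\sum_j\eta_jt_j^{-1/32}<\infty .
\]
A random sequence $(e_j)$ is called \textit{negligible} if $\sum_jt_j^{1/32}e_j$ converges almost surely. This holds if $e_j=O_\omega(\eta_jt_j^{-1/16})$. By Abel summation, it implies $\sum_{i\geq j}e_i=O_\omega(t_j^{-1/32})$. Let
\begin{equation}\label{eq:F}
F_j:=b(\bar a-p_*)\Id+c_1\Big(\bar W-\frac{\tr\bar W}n\Id\Big),
\end{equation}
where $\bar a$ and $\bar W$ are evaluated at $x=X_{t_j}$, $\Sigma=\Sigma_{t_j}$ and $L=L_j$.

\begin{lemma}\label{lem:block}
\begin{enumerate}[label=(\roman*)]
\item Let $L\leq2s^{1/4}$. On $\G_s$, given $\F_s$, the algorithm can be coupled with the chain $P_{\Sigma_s}$ started at $X_s$ so that their next $L$ candidates and decisions agree with probability $1-O(s^{-1/3})$.
\item Let $\Phi$ be smooth. Suppose that, for $\Sigma=\Sigma_{t_j}$, the first two derivatives of \eqref{eq:chart} on $\{\|D\|\leq1/2\}$ are $O_\omega(1)$ uniformly in $j$. Then
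\[
\Phi(\Sigma_{t_{j+1}})-\Phi(\Sigma_{t_j})=\eta_j\tr\big(\Phi'(\Sigma_{t_j})F_j\big)+e_j,\qquad(e_j)\text{ negligible}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\log s$. Couple the candidates maximally and share the decisions, declaring failure as soon as the candidates differ or $|Z_t|>\ell/2$. Until then, by \eqref{eq:slow}, the two proposals are within $O(L\gamma_s\ell^2)$ in total variation. Failure thus has probability $O(L^2\gamma_s\ell^2+Le^{-\ell^2/10})=O(s^{-1/3})$.

For (ii) take $s=t_j$ and $L=L_j$, and let $D_j:=\Sigma_s^{-1/2}\Sigma_{s+L}\Sigma_s^{-1/2}-\Id$. Let $D_j^*$ equal $D_j$ if $\G_s$ holds and $|Z_t|\leq\ell/2$ throughout the block, and $0$ otherwise. Then $\|D_j^*\|\lesssim\eta_j\ell^2$, and almost surely $D_j^*=D_j$ for large $j$.

Suppose that $\G_s$ holds and that the coupling succeeds, and let $w_i:=\sqrt{1-\rho^2}\sum_{k\leq i}\rho^{i-k}\zeta_k$. After the $i$-th acceptance of the block, the evolution path $p$ satisfies $C_s^{-1/2}p=w_i+O(\rho^i\ell+\eta_j\ell)$. Furthermore
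\[
\sum_{i\leq N}w_iw_i^T=W-\frac{\rho^2}{1-\rho^2}\,w_Nw_N^T=W+O(\ell^2).
\]
Expanding \eqref{eq:update} to first order and summing over the block therefore gives
\[
D_j=\gamma_s\Big[b\sum_{s\leq t<s+L}\big(\alpha(X_t,Y_t)-p_*\big)\Id+c_1\Big(W-\frac{\tr W}n\Id\Big)\Big]+O(\gamma_s\ell^2+\eta_j^2\ell^4).
\]
For the non-adaptive chain, the bracket has mean $LF_j$ and second moment $O(L^2)$. By (i) and the Cauchy-Schwarz inequality, $\E[D_j^*|\F_s]=\eta_j(F_j+O(s^{-1/6}))$ on $\G_s$.

By Taylor's formula, $e_j$ is thus the sum of a term $O_\omega(\eta_jt_j^{-1/6})$ and of the martingale increment $\tr(\Phi'(\Sigma_s)(D_j^*-\E[D_j^*|\F_s]))$. The latter has conditional variance $O_\omega(\eta_j^2\log^4t_j)$. As $\sum_jt_j^{1/16}\eta_j^2\log^4t_j<\infty$, both terms are negligible.
\end{proof}

The hypothesis of (ii) holds uniformly on $\SD$ for the functions
\[
\Phi_1:=\log\tr\Sigma,\qquad\Phi_2:=\log\tr\Sigma^{-1}+\Phi_3,\qquad\Phi_3:=\tfrac1n\log\det\Sigma,
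\]
which measure the size, the conditioning and the volume of the proposal. They satisfy
\begin{equation}\label{eq:rel}
e^{\Phi_3-\Phi_2}\leq\lambda_1\leq ne^{\Phi_3-\Phi_2},\qquad\lambda_1\leq e^{\Phi_3}\leq e^{\Phi_1},\qquad\lambda_n/\lambda_1\leq e^{n\Phi_2}.
\end{equation}
Their drifts $f^{(i)}:=\tr(\Phi_i'F_j)$ are bounded, and are equal to
\begin{gather*}
f^{(1)}=b(\bar a-p_*)+c_1\Big(\frac{\tr(\Sigma\bar W)}{\tr\Sigma}-\frac{\tr\bar W}n\Big),\\
f^{(2)}=c_1\Big(\frac{\tr\bar W}n-\tr(M\bar W)\Big),\qquad f^{(3)}=b(\bar a-p_*).
\end{gather*}
We control these functions twice, first without using any mixing.

\begin{proposition}\label{pr:slow}
There are $d\geq1$ and $\kappa_1<1$, depending only on $n$ and $m$, such that if $\kappa>\kappa_1$, then almost surely, for all large $t$,
\begin{equation}\label{eq:polyH}
\max\big(V(X_t),\|\Sigma_t\|,\|\Sigma_t^{-1}\|\big)\leq H_t^d .
\end{equation}
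\end{proposition}

\begin{proof}
As $H_t$ increases to infinity, a random constant can be absorbed for large $t$ into one more factor $H_t$. By proposition~\ref{pr:growth}, the quantity $H$ attached to block $j$ is thus at most $H_{t_j}^2$ for $j$ larger than some random $j_0$. Finitely many expressions $\poly(H_{t_j})$ appear below. We choose $\kappa_1$ so that each of them satisfies $\poly(H_{t_j})L_j^{-1/4}=O(t_j^{-1/32})$. The exponents $d_1,d_2,d_3$ below depend only on $n$ and $m$, and $j_0$ is increased when needed.

By \eqref{eq:large} and lemma~\ref{lem:subg},
\[
f^{(1)}\leq-bp_*+b\bar a+c_1\tr\bar W\leq-bp_*+\poly(H_{t_j})\big(e^{-\Phi_1/2}+L_j^{-1/2}\big).
\]
For $j_0\leq j<J$ this is negative as soon as $\Phi_1\geq d_1\log H_{t_J}$. By lemma~\ref{lem:seq}(i) of the appendix, $e^{\Phi_1}\leq\poly(H_{t_J})$ at time $t_J$, for all large $J$.

Next, lemma~\ref{lem:subg}(ii), lemma~\ref{lem:flat}(i), equation~\eqref{eq:rel} and the bound on $\Phi_1$ give
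\[
f^{(2)}\leq\poly(H_{t_j})\big(\lambda_1^{1/4}+L_j^{-1/4}\big)\leq\poly(H_{t_j})\,e^{-\Phi_2/4}+O(t_j^{-1/32}).
\]
The last term is summable against $\eta_j$, so it can be included in $e_j$. For $j_0\leq j<J$ the other one is at most $1/H_{t_J}$ as soon as $\Phi_2\geq d_2\log H_{t_J}$. As $\sum_{j<J}\eta_j\lesssim H_{t_J}$, lemma~\ref{lem:seq}(i) gives $e^{\Phi_2}\leq\poly(H_{t_J})$.

The ratio $\lambda_n/\lambda_1$ is now at most $\poly(H_{t_j})$, so lemma~\ref{lem:flat}(i) gives
\[
f^{(3)}\geq b(1-p_*)-\poly(H_{t_j})\big(e^{\Phi_3/4}+L_j^{-1/4}\big).
\]
This is positive when $-\Phi_3\geq d_3\log H_{t_J}$, hence $e^{-\Phi_3}\leq\poly(H_{t_J})$. Equation~\eqref{eq:rel} yields \eqref{eq:polyH} at the times $t_J$, and \eqref{eq:slow} extends it to all large $t$.
\end{proof}

Under these bounds the chain mixes within a block, and the strict inequality of lemma~\ref{lem:subg}(iii) becomes available.

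\begin{proposition}\label{pr:contain}
There are $\kappa_0<1$, depending only on $n$ and $m$, and $\Lambda_*\lesssim1$ such that if $\kappa>\kappa_0$, then almost surely, for all large $t$,
\[
\Sigma_t\in\K:=\{\Sigma:\Lambda_*^{-1}\Id\preceq\Sigma\preceq\Lambda_*\Id\}\qquad\text{and}\qquad V(X_t)\leq2\log^2t .
\]
Moreover, lemma~\ref{lem:block}(ii) remains true when $\bar a$ and $\bar W$ are replaced by $A(\Sigma)$ and $\pi(\bar W)$ in \eqref{eq:F}.
\end{proposition}

\begin{proof}
Choose $\kappa_0\geq\max(\kappa_1,31/32)$ so that $k_\Lambda\leq t^{1/8}$ for $\Lambda=H_t^d$ and $t$ large. By lemma~\ref{lem:mix}, the replacement changes $F_j$ by $O_\omega(t_j^{-1/16})$, which proves the last claim. We use the stationary drifts from now on.

By \eqref{eq:large}, lemma~\ref{lem:subg}(iii) and lemma~\ref{lem:flat}(ii),
\[
b(1-p_*)-O(\lambda_n^{1/4})\leq f^{(1)}\leq-bp_*+O(\lambda_n^{-1/2}).
\]
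Lemma~\ref{lem:seq}(ii), applied to $\Phi_1$ and to $-\Phi_1$, shows that eventually $1\lesssim\lambda_n\lesssim1$.

For such matrices $\Delta(\Sigma)\gtrsim1$. Indeed, by \eqref{eq:laplace} the function $\psi(s):=A(s\Sigma)$ is convex, and $\Delta=-2\psi'(1)$. By lemma~\ref{lem:flat}(ii), $\psi(s_0)\geq1/2$ for a constant $s_0\leq1$, so that $\psi(1)\geq2^{-1/s_0}$ by Jensen's inequality. By \eqref{eq:large}, $\psi(s_1)\leq\psi(1)/2$ for a constant $s_1>1$. Convexity gives $\Delta\geq\psi(1)/(s_1-1)$.

Lemmas \ref{lem:subg}(iii) and \ref{lem:flat}(ii) also give $f^{(2)}\leq-c_1\Delta/n+O(\lambda_1^{1/4})$, and $\lambda_1\lesssim e^{-\Phi_2}$ by \eqref{eq:rel}. By lemma~\ref{lem:seq}(ii), eventually $\Phi_2\lesssim1$. With \eqref{eq:rel} and \eqref{eq:slow}, this proves that $\Sigma_t\in\K$ for large $t$.

Call block $j$ bad if $\G_{t_j}$ and \eqref{eq:polyH} hold at its start, and $V(X_{t_{j+1}})>\log^2t_j$. By lemma~\ref{lem:block}(i), lemma~\ref{lem:mix} and \eqref{eq:mom}, this has probability $O(t_j^{-1/3})$ given $\F_{t_j}$. By the Borel-Cantelli lemma, four consecutive bad blocks occur only finitely often. So every large $t$ is preceded, within five blocks, by a time $s$ with $V(X_s)\leq\log^2t$, and \eqref{eq:window} concludes.
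\end{proof}

\subsection{Ergodicity of the Rank-one MH-CMA}

\begin{theorem}\label{th:erg}
Consider the rank-one MH-CMA on a target satisfying \ref{D1} to \ref{D3}. Let $\kappa=1$, or more generally $\kappa_0(n,m)<\kappa\leq1$. Then, for every initial condition:
\begin{enumerate}[label=(\roman*)]
\item almost surely, $\Sigma_t$ lies for all large $t$ in a compact set $\K\subset\SD$ which depends only on $n$, $K$, $m$ and the constants of the algorithm;
\item the law of $X_t$ converges to $\pi$ in total variation, and conditions \ref{B1} and \ref{B2} hold;
\item $T^{-1}\sum_{t<T}f(X_t)\to\pi(f)$ almost surely, for every measurable $f$ such that $|f|$ is bounded by a polynomial in $V$. This includes all polynomials in $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (i) is proposition~\ref{pr:contain}. For (ii), let $s=t-\lceil t^{1/4}\rceil$. With probability tending to $1$, both $\G_s$ and \eqref{eq:polyH} hold at time $s$. On this event, by lemmas \ref{lem:block}(i) and \ref{lem:mix}, the law of $X_t$ given $\F_s$ is within $O(s^{-1/3})$ of $\pi$. This proves ergodicity. Condition~\ref{B1} then follows from (i), and \ref{B2} from \eqref{eq:slow}.

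For (iii) we use a truncated form of the martingale decomposition of \citet{andrieu2006}. For each $T$, let $(f_\Sigma)_{\Sigma\in\SD}$ be deterministic functions with $\pi(f_\Sigma)=0$, bounded by $B$, and $B$-Lipschitz in $\Sigma\in\K$ for the uniform norm, where $B$ is at most a power of $\log T$. Let $k:=k_\Lambda$ with $\Lambda=2\log^2T$, and $u_\Sigma:=\sum_{i<k}P_\Sigma^if_\Sigma$. Then $f_\Sigma=u_\Sigma-P_\Sigma u_\Sigma+P_\Sigma^kf_\Sigma$. The kernel $P_\Sigma$ is Lipschitz on $\K$ in total variation, so $u_\Sigma$ is $O(Bk^2)$-Lipschitz there. By proposition~\ref{pr:contain}, lemma~\ref{lem:mix} and \eqref{eq:slow},
\begin{equation}\label{eq:mart}
\sum_{t<T}f_{\Sigma_t}(X_t)=\sum_{t<T}\big(u_{\Sigma_t}(X_{t+1})-P_{\Sigma_t}u_{\Sigma_t}(X_t)\big)+O_\omega(Bk^2H_T).
\end{equation}
The sum on the right has martingale increments bounded by $2Bk$. By Azuma's inequality and the Borel-Cantelli lemma, it is $O_\omega(T^{2/3})$. Therefore
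\begin{equation}\label{eq:lln}
T^{-1}\sum_{t<T}f_{\Sigma_t}(X_t)\to0\quad\text{almost surely}.
\end{equation}
Apply this to $f\ind_{\{V\leq2\log^2T\}}$ minus its mean. For large $T$ the truncation does not change $\sum_{t<T}f(X_t)$, and the mean tends to $\pi(f)$ by \eqref{eq:mom}.
\end{proof}

\section{Applications}\label{sec:appli}

\subsection{Log-concave and Multimodal Targets}

On a log-concave target, the algorithm learns the covariance matrix up to a factor which depends neither on the target nor on the initial condition. No smoothness is needed, so uniform distributions on convex bodies are included.

\begin{proposition}\label{pr:logc}
Every log-concave density satisfies \ref{D1} to \ref{D3} in suitable affine coordinates, with $m=1$ and $K$ depending only on $n$. Theorem~\ref{th:erg} thus applies, and almost surely, for all large $t$,
\[
\Lambda_*^{-1}\cov(\pi)\preceq\Sigma_t\preceq\Lambda_*\cov(\pi),
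\]
where $\Lambda_*$ depends only on $n$ and on the constants of the algorithm.
\end{proposition}

\begin{proof}
Take $\pi$ centred with covariance $\Id$. There is $c>0$, depending only on $n$, such that $g\leq1/c$ everywhere and $g\geq c$ on the ball of radius $1/9$ \citep[Theorem~5.14]{lovasz2007}. The convex set $\{g\geq c/e\}$ contains this ball and has volume at most $e/c$, so its diameter is bounded in terms of $n$. By convexity $V$ grows linearly outside of it, which is \ref{D1}. With $\chi=9$ and $s\leq1/9$, the point $x+s(v-\chi x)$ equals $(1-9s)x+9s(v/9)$. The value of $g$ there is at least $g(x)^{1-9s}c^{9s}\geq c^{18s}g(x)$, which gives \ref{D2}. The Poincar\'e constant of $\pi$ is bounded in terms of $n$ \citep{bobkov1999}, which gives \ref{D3}.
\end{proof}

\begin{proposition}\label{pr:smooth}
Let $g=e^{-U}$ with $U$ of class $C^1$. Suppose that for some $\delta,c,r>0$, outside of a compact set,
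\[
x\cdot\nabla U(x)\geq|x|^\delta\qquad\text{and}\qquad|\nabla U(x)|\leq c\big(|x|^r+x\cdot\nabla U(x)\big).
\]
Then \ref{D1} to \ref{D3} hold.
\end{proposition}

\begin{proof}
Integration along rays gives \ref{D1}. Hence $|\nabla U|\leq K_0V^m+\chi\,x\cdot\nabla U$ everywhere, with $\chi=c$ and suitable $K_0,m$. The path $x_s:=x+s(v-\chi x)$ has velocity $(v-\chi x_s)/(1-s\chi)$, so $\frac d{ds}U(x_s)\leq2K_0V(x_s)^m$ for $s\chi\leq1/2$. Whenever $g(x_s)<g(x)$, the derivative of $g(x_s)/g(x)$ is therefore at least $-2K_0\sup_{u\geq V(x)}u^me^{V(x)-u}$, and \ref{D2} follows.

For \ref{D3} we argue as in \citet{bakry2008}. Integration by parts gives
\[
\int f^2(x\cdot\nabla U-n)\,d\pi=2\int f\,x\cdot\nabla f\,d\pi\leq\int\big(f^2+|x|^2|\nabla f|^2\big)d\pi .
\]
Outside of a ball $B$, $x\cdot\nabla U\geq n+2$. So $\pi(f^2)$ is at most $\int|x|^2|\nabla f|^2d\pi$ plus a multiple of $\int_Bf^2dx$. Subtract from $f$ its average on $B$, then use the Poincar\'e inequality of $B$ and \ref{D1}.
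\end{proof}

Proposition~\ref{pr:smooth} covers all finite mixtures of non-degenerate Gaussians, and the densities proportional to $\exp(-(1+|x|^2)^\delta)$ for every $\delta>0$. It also covers the super-exponential $C^1$ densities with regular contours of \citet{jarner2000}, on which the assumptions of \citet{saksman2010} and \citet{vihola2011b} are modelled. Twisted Gaussians, that is, images of a Gaussian under a polynomial bijection with polynomial inverse, satisfy the conditions too. For them $|x|$, $|\nabla V|$ and the Jacobian matrices are bounded by polynomials in $V$, so \ref{D2} holds with $\chi=0$ and \ref{D3} follows from the Gaussian Poincar\'e inequality.

\subsection{The Maximum Entropy Proposal}

The entropy of the proposal is an increasing function of $\det\Sigma$. The principle behind Gaussian Adaptation \citep{muller2010} is to maximise it at a given acceptance rate. Without cumulation, the rank-one MH-CMA solves this problem. The variational part of the proof is that of the position of maximal Gaussian measure of a convex body \citep{bobkov2011}.

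\begin{theorem}\label{th:limit}
Under the assumptions of theorem~\ref{th:erg}, let $c_c=1$.
\begin{enumerate}[label=(\roman*)]
\item Almost surely $A(\Sigma_t)\to p_*$, $\det\Sigma_t$ converges, and every limit point of $(\Sigma_t)_t$ is a critical point of $\det$ on $\{A=p_*\}$.
\item If $g$ is log-concave, then $\det$ has a unique maximiser $\Sigma_*$ on $\{A\geq p_*\}$, and $\Sigma_t\to\Sigma_*$ almost surely. For bounded measurable $f$, the sum $T^{-1/2}\sum_{t<T}(f(X_t)-\pi(f))$ converges in law to a centred Gaussian, whose variance is the asymptotic variance of $f$ under $P_{\Sigma_*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S:=A'-(\tr A'/n)\Id$. As $\rho=0$, we have $\pi(\bar W)=A\,\Id+2A'$, and the stationary form of \eqref{eq:F} is $b(A-p_*)\Id+2c_1S$. By theorem~\ref{th:erg}(i), lemma~\ref{lem:block}(ii) applies to every smooth $\Phi$. Let $y_j:=A(\Sigma_{t_j})-p_*$, and let $S_j$ and $\Delta_j$ be the values at $\Sigma_{t_j}$. Then, with negligible $(e_j)$ and $(e_j')$,
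\begin{align}
y_{j+1}&=(1-\eta_jb\Delta_j/2)\,y_j+2c_1\eta_j\tr(S_j^2)+e_j,\label{eq:y}\\
\Phi_3(\Sigma_{t_{j+1}})&=\Phi_3(\Sigma_{t_j})+\eta_jby_j+e_j'.\label{eq:det}
\end{align}
Let $z_j$ be the negative part of $y_j+\sum_{i\geq j}e_i$. By \eqref{eq:y}, for large $j$,
\[
z_{j+1}\leq(1-\eta_jb\Delta_j/2)\,z_j+O_\omega(\eta_jt_j^{-1/32}).
\]
As $\Delta_j$ is bounded below, summing gives $\sum\eta_jz_j<\infty$, and so $\sum\eta_j(y_j)_-<\infty$. Since $\Phi_3(\Sigma_{t_j})$ is bounded, \eqref{eq:det} shows that $\sum\eta_j|y_j|<\infty$ and that $\Phi_3(\Sigma_{t_j})$ converges. Equation~\eqref{eq:y} then shows that $\sum\eta_j\tr(S_j^2)<\infty$ and that $y_j$ converges. The function $\Phi:=(\tr(S^2))^2$ satisfies $\|\Phi'(\Sigma_{t_j})\|=O_\omega(\tr(S_j^2))$, so $\Phi(\Sigma_{t_j})$ converges as well. As $\sum\eta_j=\infty$, both $y_j$ and $S_j$ tend to $0$. The equation $S=0$ says that $A'$ is proportional to $\Phi_3'$, which is the Lagrange condition. With \eqref{eq:slow}, this proves (i).

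Let $g$ be log-concave. By Pr\'ekopa's theorem, $h(z):=\int\min(g(x),g(x+z))dx$ is log-concave. It is also even, and $A(\Sigma)=\E h(\Sigma^{1/2}Z)$. We use the following inequality of \citet{cordero2004}: if a probability $\nu$ has a log-concave density with respect to the standard Gaussian, and if $\nu(\nabla f)=0$, then $\Var_\nu f\leq\frac12\nu(|\nabla f|^2)$. For $B$ invertible and $D$ symmetric, let $\psi(s):=\log A(Be^{sD}B^T)$. With $\nu(dz)\propto h(Bz)\varphi(z)dz$,
\[
\psi''(0)=\tfrac14\Var_\nu(z^TDz)-\tfrac12\nu(|Dz|^2)\leq0 .
\]
Replacing $B$ by $Be^{sD/2}$ shows that $\psi$ is concave. It is real-analytic by \eqref{eq:laplace}.

Let $\Sigma_*$ be a limit point of $(\Sigma_t)_t$, and let $\Sigma\neq\Sigma_*$ satisfy $\det\Sigma\geq\det\Sigma_*$. Write $\Sigma=Be^DB$ with $B=\Sigma_*^{1/2}$, so that $D\neq0$ and $\tr D\geq0$. By (i), $\psi'(0)=-\Delta(\Sigma_*)\tr D/(2np_*)\leq0$. As $D$ has a positive eigenvalue, $\psi(s)\to-\infty$ when $s\to\infty$, by \eqref{eq:large}. So $\psi$ is non-increasing on $[0,1]$, and by analyticity it is not constant there. Hence $A(\Sigma)<p_*$. Every limit point is therefore the unique maximiser.

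Finally, apply \eqref{eq:mart} to $f-\pi(f)$. The remainder and the bound on the increments are $o(\sqrt T)$. The conditional variances are $v_{\Sigma_t}(X_t)$, where $v_\Sigma:=P_\Sigma u_\Sigma^2-(P_\Sigma u_\Sigma)^2$. By \eqref{eq:lln}, their average differs from that of $\pi(v_{\Sigma_t})$ by $o(1)$. By lemma~\ref{lem:mix} and \eqref{eq:mom}, $\sum_i\sup_{\K}\|P_\Sigma^if-\pi(f)\|_2<\infty$. So as $T\to\infty$, the continuous function $\pi(v_\Sigma)=\|u_\Sigma\|_2^2-\|P_\Sigma u_\Sigma\|_2^2$ converges uniformly on $\K$ to the asymptotic variance under $P_\Sigma$. As $\Sigma_t\to\Sigma_*$, the central limit theorem for martingale arrays \citep[Corollary~3.1]{hall1980} concludes the proof.
\end{proof}

By uniqueness, $\Sigma_*$ inherits the affine symmetries of $\pi$. For a Gaussian, or any elliptical log-concave target, it is thus a multiple of $\cov(\pi)$.

\subsection{Slower Learning Rates}

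The threshold $\kappa_0$ of theorem~\ref{th:erg} depends on the target through $m$, and this cannot be avoided. In dimension one $C_t$ is constant, so the following result is also a counterexample for the adaptive scaling Metropolis algorithm.

\begin{theorem}\label{th:counter}
Let $n=1$ and $0<\kappa<1$. There is a positive continuous density satisfying \ref{D1} to \ref{D3} such that, for every initial condition, $X_t\to+\infty$ with positive probability. In particular \ref{B1} fails and the algorithm is not ergodic.
\end{theorem}

\begin{proof}
The target is a row of wells, each of which is left towards the right once the scale has adapted to it. In this proof constants may depend on the target, and we take $C_0=1$ without loss of generality.

\textit{The target.} The acceptance rate for the uniform law on $[0,1]$ decreases strictly from $1$ to $0$ with the scale. Let $\sigma_*$ be the scale where it equals $p_*$. Fix $\epsilon\leq1/10$ with $\kappa(1+6\epsilon)<1-2\epsilon$, and let $Q:=4/\epsilon^3$. Define three periodic sequences by
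\[
\begin{array}{c|ccc}
k\bmod3&0&1&2\\\hline
l_k^{-2}&1&1&1+3\epsilon\\
\delta_k&1&1+\epsilon&1+\epsilon^3\\
E_k&\epsilon+\epsilon^2&0&0
\end{array}
\]
and set $r_k^+:=\delta_kl_k^{-2}+(E_{k+1}-E_k)_+$ and $r_k^-:=\delta_{k-1}l_k^{-2}+(E_{k-1}-E_k)_+$. The three values of $r_k^+$ are $1$, $1+\epsilon$ and $1+4\epsilon+\epsilon^2+\epsilon^3+3\epsilon^4$. Those of $r_k^-$ are $1+\epsilon^3$, $1+\epsilon+\epsilon^2$ and $1+4\epsilon+3\epsilon^2$. Thus
\begin{equation}\label{eq:ratchet}
r_k^++\epsilon^3\leq r_k^-\leq1+5\epsilon .
\end{equation}
For $k$ beyond a large constant, place intervals $J_k$ of length $l_k$ from left to right, with a gap $\sigma_*(2Q\delta_k\log k)^{1/2}$ between $J_k$ and $J_{k+1}$. Let $U$ equal $k+QE_k\log k$ on $J_k$, and $k+3Q\log k$ at the two points at distance $k^{-3Q}$ from $J_k$. Interpolate linearly, use the slope $-1$ to the left of the first node $x_*$, and take $g\propto e^{-U}$.

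Condition~\ref{D1} is clear. As $|U'|$ is bounded by a polynomial in $V$, \ref{D2} holds with $\chi=0$, as in proposition~\ref{pr:smooth}. The mass of the half-line starting at $x$ and pointing away from $x_*$ is $O(V(x)^{3Q}g(x))$. So if $f(x_*)=0$, Fubini's theorem gives $\pi(f^2)\lesssim\int V^{3Q}|ff'|\,d\pi$, and \ref{D3} follows from the Cauchy-Schwarz inequality.

\textit{Adaptation inside a well.} Let $\theta>0$ be small. Call $s$ a good time for $J_k$ if
\[
X_s\in J_k,\qquad k\leq s\leq k^{Q(1+6\epsilon)},\qquad\sigma_*/2\leq\sigma_s\leq e^{2\theta}\sigma_* .
\]
Start from such a time, and let $y_t:=\log(\sigma_t/(l_k\sigma_*))$, so that $|y_s|<1$. Call the scale tuned when $|y_t|\leq\theta$. Cut time into blocks of a constant length $L$. On a block which starts in $J_k$ with $|y_t|\leq2$, the mean acceptance probabilities converge, uniformly as $k\to\infty$, to those of the non-adaptive chain for the uniform law on $J_k$. These chains are uniformly ergodic, with constants uniform in $|y_t|\leq2$. So for $L$ large, and then $k$ large, if moreover $|y_t|\geq\theta/2$, the expected increment of $y$ over the block is directed towards $0$ and has size at least $c\gamma_t$, for some $c>0$.

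All increments over a block are $O(\gamma_t)$. By the maximal Azuma-Hoeffding inequality, outside of an event of probability at most $\sum_{t\geq k}2e^{-c'/\gamma_t}=O(k^{-2})$, the centred increments over any run of consecutive blocks sum to at most $\theta/4+\frac c2\sum\gamma_t$ in absolute value, where $t$ ranges over the starting times of these blocks. In that case, as long as the chain stays in $J_k$, we have $|y_t|\leq2$ and $\sigma_t\leq e^{3\theta}\sigma_*$, and the scale is tuned at all times after $s+O(s^\kappa)$.

\textit{Leaving a well.} For such scales, the probabilities of moving in one step from a point of $J_k$ to $J_{k+1}$ and to $J_{k-1}$ are respectively
\[
k^{-Q[\delta_k\sigma_*^2/\sigma_t^2+(E_{k+1}-E_k)_+]+o(1)}\quad\text{and}\quad k^{-Q[\delta_{k-1}\sigma_*^2/\sigma_t^2+(E_{k-1}-E_k)_+]+o(1)} .
\]
Any other exit has probability $O(k^{-2Q})$. Indeed, the candidate must then fall in a set of length $O(k^{-3Q})$, or be accepted with probability $O(k^{-2Q})$, or cross two gaps.

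For $\theta$ small, an exit has probability at most $k^{-Q(1-\epsilon)}$ per step. So an exit during the first $O(s^\kappa)$ steps has probability $O(k^{-Q\epsilon})$. When the scale is tuned, again for $\theta$ small, the move to $J_{k+1}$ has probability at least $k^{-Q(r_k^++\epsilon^3/4)}$, and the other exits at most $k^{-Q(r_k^--\epsilon^3/4)}$ in total. By \eqref{eq:ratchet}, with probability $1-O(k^{-2})$ the chain leaves $J_k$ for $J_{k+1}$, with a tuned scale, within $2k^{Q(1+5\epsilon)}$ steps. Its arrival time is then a good time for $J_{k+1}$.

As $\sum k^{-2}<\infty$, it remains to reach a good time for one large $k$ with positive probability. The first move lands in $J_k$ with positive probability. At each later step, with positive probability the candidate lies in $J_k$, which increases $\log\sigma_t$ by $\beta\gamma_t$. Also with positive probability, it has $\alpha<p_*/2$ and is rejected, which decreases $\log\sigma_t$ by an amount of order $\gamma_t$. Since $\sum_t\gamma_t=\infty$ and $\gamma_t\to0$, steering $\sigma_t$ towards $\sigma_*$ in this way makes $s=k$ a good time when $k$ is large.
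\end{proof}

\appendix
\section*{Appendix}

The following lemma is a deterministic form of the last exit argument of \citet[Theorem~14]{vihola2011b}.

\begin{lemma}\label{lem:seq}
Let $y_{j+1}=y_j+\eta_jf_j+e_j$, where $\eta_j>0$, $\eta_j\to0$, $(f_j)$ is bounded and $\sum e_j$ converges.
\begin{enumerate}[label=(\roman*)]
\item Let $\epsilon\geq0$. If $f_j\leq\epsilon$ whenever $j_0\leq j<J$ and $y_j\geq\theta$, then $y_J\leq\max(y_{j_0},\theta)+\epsilon\sum_{j<J}\eta_j+c$, where $c$ does not depend on $j_0$, $J$, $\theta$ or $\epsilon$.
\item Let $\epsilon>0$ and $\sum\eta_j=\infty$. If $f_j\leq-\epsilon$ whenever $j\geq j_0$ and $y_j\geq\theta$, then $\limsup y_j\leq\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $y_J\geq\theta$. Let $i$ be the last index in $[j_0,J)$ with $y_i<\theta$, or $i=j_0$ if there is none. Then $y_j\geq\theta$ for $i<j<J$, and
\[
y_J=y_i+\eta_if_i+\sum_{i<j<J}\eta_jf_j+\sum_{i\leq j<J}e_j,
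\]
which gives (i). In case (ii), $y_j<\theta$ infinitely often, since otherwise $y_j$ would tend to $-\infty$. So $i\to\infty$ as $J\to\infty$, and the same identity gives $y_J\leq\theta+o(1)$.
\end{proof}

\end{document}
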